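# Sparse polynomial interpolation from noisy samples: the four Chebyshev bases are not equivalent

Claude

*Autonomous unpublished manuscript*

We ask how many fixed sampling points are needed to identify the degrees of every $M$-sparse polynomial of degree less than $2N$ in a Chebyshev basis, if each (weighted) sample has an error of at most $\varepsilon$. The nonzero coefficients have moduli in a fixed interval $[1,A]$ with $A\ge 2^{4M}$. We fix $M$ and let first $N\to\infty$ and then $\varepsilon\to0$. In units of $\log N/\log(1/\varepsilon)$, the threshold for random Chebyshev points is exactly $4M-1$ in all four Chebyshev bases. No choice of points does better for the second kind, and none gets below $4M-2$ for the first kind. For the third and fourth kind we construct better points, and show that the optimum lies between $2M-1$ and $2M+\mathcal O(M^{39/40})$. Thus for large $M$ these two bases need only half as many samples as the other two.

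*Key words and phrases*: Sparse interpolation, Chebyshev basis, noisy data, lower bound, sample complexity, shifted dyadic grid, Turán–Nazarov inequality.

*AMS Subject Classifications*: 65D05, 41A45, 42A05, 11J13.

## 1 Introduction

A polynomial with $M$ terms in a Chebyshev basis is determined by $2M$ suitable exact samples, however large its degree may be. This goes back to Lakshman and Saunders [7]. Potts and Tasche [9] recover such a polynomial by Prony-like methods from $2M$ points of a Chebyshev grid in $[-1,1]$. They treat the bases of first and second kind, and note that the approach extends to the third and fourth kind. In their experiments, more samples become necessary as the grid is refined. In this paper, we study how far any choice of points and any algorithm can reduce the number of samples for noisy data. The answer depends on the kind of the basis.

For $x=\cos t$ ($t\in[0,\pi]$), the Chebyshev polynomials of kind $\kappa=1,2,3,4$ are given by
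$$T_n(x)=\cos nt,\qquad \sin t\;U_n(x)=\sin (n+1)t,$$
$$\cos\tfrac t2\;V_n(x)=\cos (n+\tfrac12)t,\qquad \sin\tfrac t2\;W_n(x)=\sin (n+\tfrac12)t .$$
As in [9, Section 4], we sample the weighted function $\tilde h(t)$, which is $h(\cos t)$ multiplied by $1$, $\sin t$, $\cos\frac t2$ or $\sin\frac t2$, respectively.

Fix $M\in\mathbb N$ and $A\ge2^{4M}$. A real polynomial of degree at most $2N-1$ is called *admissible*, if it has at most $M$ nonzero coefficients in the Chebyshev-$\kappa$ basis and their moduli lie in $[1,A]$. A finite set $X\subset[0,\pi]$ is called *$\varepsilon$-identifying*, if
$$\max_{t\in X}|\tilde h_1(t)-\tilde h_2(t)|>2\varepsilon$$
for all admissible $h_1,h_2$ with different sets of degrees. This holds if and only if samples on $X$ with errors of at most $\varepsilon$ always determine the degrees. Let $m_\kappa(N,\varepsilon)$ be the least size of such a set, and put
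$$\gamma_\kappa^+:=\limsup_{\varepsilon\to0}\,\limsup_{N\to\infty}\;m_\kappa(N,\varepsilon)\,\frac{\log(1/\varepsilon)}{\log N}.$$
We define $\gamma_\kappa^-$ in the same way with lower limits. Theorems 2.1, 2.3, 3.3 and 5.1 give the following values.

| kind | threshold for random points | lower bound for $\gamma_\kappa^-$ | upper bound for $\gamma_\kappa^+$ |
|---|---|---|---|
| 1 | $4M-1$ | $4M-2$ | $4M-1$ |
| 2 | $4M-1$ | $4M-1$ | $4M-1$ |
| 3, 4 | $4M-1$ | $2M-1$ | $\min\{4M-2,\ 2M+\mathcal O(M^{39/40})\}$ |

Hence the third and fourth kind are strictly easier than the second kind for every $M$, and the ratio tends to $1/2$ as $M\to\infty$. These results concern the information contained in the samples. We do not claim a fast recovery algorithm.

The closest earlier results known to us are of two types. Compressive sensing gives stable recovery from random points [10]. For bounded orthonormal systems, Dai and Temlyakov [3, Theorem 1.1 and Lemma 3.4] show that either $\mathcal O(M^2\log N)$ or $\mathcal O(M\log N\,\log^2(2M)\,(\log 2M+\log\log N))$ random points suffice. These bounds do not decrease with the noise level and do not distinguish between the bases. On the other hand, Demanet and Nguyen [4] determine the noise amplification for low-pass Fourier data, and Giesbrecht, Labahn and Lee [5] study the conditioning of Prony-like Chebyshev interpolation. There the form of the sampling set is prescribed.

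Our upper bounds develop the idea of Nazarov [8] of removing frequencies one after another by differential operators. The use of aliasing on shifted coarse grids is familiar from sparse Fourier transforms. The limits of torus orbits in Lemma 4.2 are of the type studied by Kapranov [6].

The paper is organized as follows. Section 2 contains the lower bounds. In Section 3, we introduce reductions of exponential sums and settle the case of random points. In Section 4, we analyze samples on shifted dyadic grids. Both tools are combined in Section 5 to prove the main result. We close with examples in Section 6.

We write $\mathrm e(\theta):=\mathrm e^{2\pi\mathrm i\theta}$ and $\mathbb T:=\mathbb R/\mathbb Z$. The maximum norm is denoted by $\|\cdot\|$ and the all-ones vector by $\mathbf 1$. Products of vectors are taken componentwise, and $a\cdot v:=\sum_j a_jv_j$. We set $K:=4M$. Unless stated otherwise, $C$ denotes constants that depend only on $M$ and $A$. *With high probability* means with probability tending to 1 as $N\to\infty$. The substitution $t\mapsto\pi-t$ exchanges the kinds 3 and 4 up to signs, so we omit $\kappa=4$ in all proofs.

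## 2 Lower bounds for arbitrary and for random points

Put $r_1:=4M-2$, $r_2:=4M-1$ and $r_3=r_4:=2M-1$.

**Theorem 2.1** *Let $N>2M$, $0<\varepsilon<1$ and $r:=r_\kappa$. Then*
$$m_\kappa(N,\varepsilon)\ge\frac{r\,\log(N/2M)}{\log((2\pi)^r/\varepsilon)} .$$
*In particular, $\gamma_\kappa^-\ge r_\kappa$.*

*Proof.* Let $X$ have $m$ points. By Dirichlet's theorem on simultaneous approximation [2, Chapter I], there is an integer $1\le q\le N/2M$ with $|\sin qt|\le\pi(2M/N)^{1/m}$ for all $t\in X$. Consider
$$f(t):=\tfrac12(2\sin qt)^r\quad(\kappa=1,2),\qquad f(t):=\operatorname{Re}\big(\mathrm e^{\mathrm it/2}(1-\mathrm e^{2\mathrm iqt})^r\big)\quad(\kappa=3).\tag{2.1}$$
By the binomial theorem, $f$ is a combination of exactly $2M$ weighted basis polynomials of degree at most $(4M-1)q\le 2N-1$. Its coefficients are integers of modulus at most $2^r$. Hence $f=\tilde h_1-\tilde h_2$ for admissible polynomials with disjoint sets of degrees. On $X$ we have $|f|\le|2\sin qt|^r\le(2\pi)^r(2M/N)^{r/m}$. If $X$ is $\varepsilon$-identifying, this bound exceeds $\varepsilon$. ∎

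**Remark 2.2** The sampling sets in [9], including the dilated grids of [9, Example 5.3], have the form $t=k\tau$ ($k=0,\dots,m-1$). Here we need only approximate the single number $\tau$, and obtain $|\sin qt|\le2\pi Mm/N$. Such a set can therefore be $\varepsilon$-identifying only if $m\ge\varepsilon^{1/r}N/(4\pi M)$. □

By *random points* we mean independent, uniformly distributed points $t\in[0,\pi]$, so that $x=\cos t$ has the Chebyshev distribution. We abbreviate
$$m(\gamma):=\Big\lceil\frac{\gamma\log N}{\log(1/\varepsilon)}\Big\rceil .$$

**Theorem 2.3** *Let $0<\gamma<4M-1$ and let $\varepsilon$ be sufficiently small. For each of the four kinds, with high probability $m(\gamma)$ random points are not $\varepsilon$-identifying.*

*Proof.* For $\kappa=2$ use Theorem 2.1. Let $r:=4M-1$, and put $u:=t$ for $\kappa=1$ and $u:=t/2$ for $\kappa=3$. For odd $q\le N/2M$, the function $\frac12(2\cos qu)^r$ is again a difference $\tilde h_1-\tilde h_2$ as above. Its modulus is at most $\varepsilon$, if
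$$\operatorname{dist}(qu/\pi,\ \tfrac12+\mathbb Z)\le\delta:=\varepsilon^{1/r}/2\pi .\tag{2.2}$$
By symmetry, we may regard $u/\pi$ as uniform in $\mathbb T$. Then (2.2) has probability $2\delta$.

For distinct odd primes $q,q'$, both conditions hold with probability at most $2\delta(2\delta+1/q)$. Indeed, given $qu/\pi$ modulo 1, the point $q'u/\pi$ is uniform in a coset of $\frac1q\mathbb Z/\mathbb Z$.

Now count the primes $q\in[N/4M,\,N/2M]$ that satisfy (2.2) at all $m=m(\gamma)$ points. The expected number is of order $(2\delta)^mN/\log N$, which tends to infinity for small $\varepsilon$. Further $(1+1/(2\delta q))^m\to1$. By Chebyshev's inequality, such a prime exists with high probability. ∎

## 3 Interpolation from random points

We substitute $t=2\pi\theta$ for $\kappa=1,2$ and $t=4\pi\theta$ for $\kappa=3$. Since $|\tilde h_1-\tilde h_2|$ is even and $2\pi$-periodic in $t$, every $\theta\in\mathbb T$ corresponds to a point of $[0,\pi]$, and uniform $\theta$ correspond to random points. The difference of two admissible polynomials becomes an exponential sum
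$$f(\theta)=\sum_{j\in E_0}b_j\,\mathrm e(k_j\theta),\qquad |E_0|\le K,\quad |k_j|\le4N,\quad |b_j|\le2A,\tag{3.1}$$
with distinct integers $k_j$. If the two sets of degrees differ, then some $|b_j|\ge\frac12$.

For a parameter $Q\in\mathbb N$, let
$$\mathcal V:=\{v\in\mathbb R^{E_0}:\ a\cdot v=0\ \text{ for all }a\in\mathbb Z^{E_0}\text{ with }\|a\|\le Q,\ a\cdot k=0\}.$$
This rational subspace contains $k$. It belongs to a finite list which does not depend on $N$. For $E\subset E_0$, let $\mathcal V_E$ be its projection onto the coordinates in $E$, and set
$$\mathcal V_E^+:=\mathcal V_E+\mathbb R\mathbf 1,\qquad d(E):=\dim\mathcal V_E^+-1 .$$

A *step* replaces a sum $g=\sum_{j\in E}\beta_j\mathrm e(k_j\theta)$ by
$$g^w:=\sum_{j\in E}w_j\beta_j\,\mathrm e(k_j\theta),\qquad w\in\mathcal V_E^+,\quad\|w\|\le4K .$$
Its *cost* is $d(E)$. After a step, indices with vanishing coefficient may be deleted from $E$.

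A *reduction* of $f$ to the *pivot* $j_0$ is a sequence of at most $3K$ steps, which starts with $f$, ends with $E=\{j_0\}$, and has $|w_{j_0}|\ge\frac12$ in each step. Its cost is the sum of the costs of its steps.

**Lemma 3.1** *Let $0\le\alpha<1$, $c_0\ge0$ and $\gamma>c_0/(1-\alpha)$. For every sufficiently small $\varepsilon$ there is a $Q$ such that $m(\gamma)$ random points $\theta_i$ have the following property with high probability. If a sum (3.1) has a reduction of cost at most $c_0$ to a pivot with $|b_{j_0}|\ge\varepsilon^\alpha/2$, then $\max_i|f(\theta_i)|>2\varepsilon$.*

*Proof.* 1. All coefficients in a reduction are bounded by $A':=2A(4K)^{3K}$. For $\|\beta\|\le A'$ and $\|w\|\le4K$, put
$$Y(\xi):=\frac{\varepsilon+|\sum_{j\in E} w_j\beta_j\mathrm e(\xi_j)|}{\varepsilon+|\sum_{j\in E}\beta_j\mathrm e(\xi_j)|}\qquad(\xi\in\mathbb T^{E_0}).$$
We claim that for $w\in\mathcal V_E^+$, the mean of $Y$ over the subtorus $\mathbb T_{\mathcal V}:=(\mathcal V+\mathbb Z^{E_0})/\mathbb Z^{E_0}$ is at most $C\log(1/\varepsilon)$.

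By continuity, we may assume that $w=v|_E+\mu\mathbf 1$, where $v\in\mathcal V$ and $\mu$ are rational with common denominator $q$. Put $\psi(y):=\sum_{j\in E}\beta_j\mathrm e(\xi_j+w_jy)$. Then
$$Y(\xi+yv)\le1+\frac{|\psi'(y)|}{\varepsilon+|\psi(y)|}.$$
Each of the functions $\varphi=\operatorname{Re}\psi$, $\operatorname{Im}\psi$ has period $q$ and at most $8Kq$ intervals of monotonicity per period. On each such interval, the integral of $|\varphi'|/(\varepsilon+|\varphi|)$ is at most $2\log(1+KA'/\varepsilon)$. Averaging over $y\in[0,q]$ and $\xi\in\mathbb T_{\mathcal V}$ proves the claim.

2. Rounding $\beta$ and $w$ gives a finite family of functions $\tilde Y$, independent of $N$ and $Q$, such that each $Y$ is within a factor 4 of some $\tilde Y$. Choose $Q$ so that each $\tilde Y$ is uniformly within 1 of a trigonometric polynomial of degree at most $Q$ in each variable.

By the definition of $\mathcal V$, such a polynomial has the same mean along $\theta\mapsto k\theta$ as over $\mathbb T_{\mathcal V}$. Hence for every step
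$$\int_{\mathbb T}\tilde Y(k\theta)\,\mathrm d\theta\le C\log(1/\varepsilon).$$

3. The function $\tilde Y(k\theta)$ depends on $k$ only through the differences $k_j-k_{j'}$ ($j\in E$), where $j'\in E$ is fixed. These form an integer vector in a $d(E)$-dimensional subspace from a finite list. So the steps of cost $d$ give only $\mathcal O(N^d)$ different functions of $\theta$ as $N\to\infty$. By Markov's inequality and a union bound, with high probability all steps for all sums satisfy
$$\prod_{i=1}^mY(k\theta_i)\le\big(C\log(1/\varepsilon)\big)^mN^{d(E)}\log N\qquad(m=m(\gamma)).$$

We multiply these inequalities along a reduction. The product telescopes. If $|f(\theta_i)|\le2\varepsilon$ for all $i$, then
$$\Big(\frac{2^{-3K}\varepsilon^\alpha}{6\varepsilon}\Big)^m\le\big(C\log(1/\varepsilon)\big)^{3Km}N^{c_0}(\log N)^{3K}.$$
Since $\gamma(1-\alpha)>c_0$, this is false for small $\varepsilon$ and large $N$. ∎

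The next lemma provides steps which delete many indices.

**Lemma 3.2** *Let $\mathcal W\subset\mathbb R^E$ be a subspace of dimension $s$, which contains a vector $w^0$ with $w^0_{j_0}=1$ and $\|w^0\|\le2$. Then there are a set $H\subset E\setminus\{j_0\}$ of $s-1$ indices and a vector $w\in\mathcal W$ with $w_{j_0}=1$, $w|_H=0$ and $\|w\|\le2s$, such that*
$$\|v\|\le3s\max_{j\in H\cup\{j_0\}}|v_j|\qquad(v\in\mathcal W).\tag{3.2}$$
*No coordinate in $H$ vanishes identically on $\mathcal W$.*

*Proof.* In a basis matrix of $\{v\in\mathcal W:v_{j_0}=0\}$, choose the rows $H$ of a minor of order $s-1$ with maximal modulus. By Cramer's rule, this space has a basis $v^{(i)}$ ($i\in H$) with $\|v^{(i)}\|\le1$, whose restriction to $H$ is the standard basis. Take $w:=w^0-\sum_{i\in H}w_i^0v^{(i)}$. Then every $v\in\mathcal W$ equals $v_{j_0}w+\sum_{i\in H}v_iv^{(i)}$, which gives (3.2). ∎

Applying Lemma 3.2 with $\mathcal W=\mathcal V_E^+$ and $w^0=\mathbf 1$, we obtain a step which deletes $d(E)$ indices. Note that $d(E)\ge1$ for $|E|\ge2$, since $k\in\mathcal V$. By repetition, any sum with index set $E$ is reduced to any pivot in fewer than $|E|$ steps, with cost at most $|E|-1$. We call this the *standard reduction*.

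**Theorem 3.3** *Let $\varepsilon$ be sufficiently small in terms of $M$, $A$ and $\gamma$.*

(i) *If $\gamma>4M-1$, then for each kind $m(\gamma)$ random points are $\varepsilon$-identifying with high probability. Hence $\gamma^+_\kappa\le4M-1$.*

(ii) *If $\kappa\in\{3,4\}$ and $\gamma>2M-1$, then $m(\gamma)$ random pairs $\{t,\pi-t\}$ are $\varepsilon$-identifying with high probability. Hence $\gamma_\kappa^+\le4M-2$.*

*Proof.* Assertion (i) follows from Lemma 3.1 and the standard reduction.

For $\kappa=3$, the frequencies are the odd numbers $\pm(2n_j+1)$, where $n_j$ are the degrees. The part of $f$ with frequencies $\equiv1 \pmod 4$ equals $\frac12\big(f(\theta)-\mathrm if(\theta+\frac14)\big)$. It has at most $2M$ terms, one of them with $|b_j|\ge\frac12$. We apply the same argument to this part. ∎

## 4 Sampling on shifted dyadic grids

Suppose that the frequencies satisfy many small relations. We show that relatively few additional samples then force them into large residue classes modulo a power of 2. The reason is that an exponential sum cannot be close to having zeros of high order at many generic points. The following notion makes this precise without any assumption on the spacing of the frequencies.

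A sum $g(y)=\sum_x\beta_x\mathrm e^{\mathrm ia_xy}$ with distinct real $a_x$ is called *$(D,c)$-regular at $y$*, if some complex polynomial $p$ of degree at most $D$ satisfies
$$\Big|\sum_xp(a_x)\beta_x\mathrm e^{\mathrm ia_xy}\Big|>c\sum_x|p(a_x)\beta_x| .\tag{4.1}$$
Let $a_0=0<|a_1|\le\dots\le|a_n|\le1$. The *derived sums* of $g$ are
$$g_l(y):=\sum_{x=0}^l\beta_x\prod_{j=l+1}^n\Big(1-\frac{a_x}{a_j}\Big)\,\mathrm e^{\mathrm ia_xy}\qquad(l=0,\dots,n).$$
Thus $g_n=g$, $g_0=\beta_0$ and $g_{l-1}=g_l-g_l'/(\mathrm ia_l)$.

**Lemma 4.1** *Let $n<K$, $D\ge1$, $c>0$ and $|\beta_0|=1$. Let $\Omega$ be the set of $y\in\mathbb R$ at which all derived sums are $(D,c)$-regular. For $\eta>0$, the integers $y\in\Omega$ with $|g|\le\eta$ on $[y-1,y+1]$ have upper density at most $C\eta^{1/(D+1)}$. Here $C$ depends only on $K$, $D$ and $c$.*

*Proof.* Put $R_l:=1/|a_l|$ for $1\le l\le n$, and $R_{n+1}:=1$. Let $\mathcal E_l(\eta)$ be the union of those intervals $[y-R_{l+1},y+R_{l+1}]$ with $y\in\Omega$ on which $|g_l|\le\eta$. It suffices to show by induction that $\mathcal E_l(\eta)$ has upper Lebesgue density at most $C\eta^{1/(D+1)}$ for all $\eta>0$. This is clear for $l=0$. For $l\ge1$, rescale $y$ so that $R_l=1$, and set
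$$J(y):=\max_{0\le j\le D}|g_l^{(j)}(y)| .$$

1. We first show that
$$|g_l^{(j)}(y')|\le CJ(y)\qquad(y\in\Omega,\ |y'-y|\le1,\ 0\le j\le D+1).\tag{4.2}$$
Let $\beta'_x$ be the terms of $g_l(y)$. Normalize the polynomial in (4.1) for $g_l$ as $p=p_1p_2$, where $p_1$ is monic with roots in $|z|\le2$, and $p_2(z)=\prod(1-z/\zeta)$ with $|\zeta|>2$. Then $p$ has bounded coefficients, so that (4.1) gives $\sum_x|p(a_x)\beta_x'|\le CJ(y)$. Further $|p_2|\ge2^{-D}$ on $[-1,1]$.

Let $q$ be the Hermite interpolant of $\varphi(z):=(\mathrm iz)^j\mathrm e^{\mathrm iz(y'-y)}$ at the roots of $p_1$. By Cauchy's formula, $q$ has bounded coefficients and $|\varphi-q|\le C|p_1|\le C|p|$ on $[-1,1]$. Since $\deg q<D$ and $g_l^{(j)}(y')=\sum_x\varphi(a_x)\beta_x'$, we obtain (4.2).

2. The estimate (4.2) has two consequences for $y\in\Omega$. First,
$$[y-1,y+1]\subset\mathcal E_{l-1}(CJ(y)).\tag{4.3}$$
Secondly, there is a constant $\sigma\in(0,1]$ such that some derivative of order at most $D$ of $\operatorname{Re}g_l$ or $\operatorname{Im}g_l$ has modulus at least $J(y)/4$ throughout $[y-\sigma,y+\sigma]$.

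We use the sublevel estimate [1, Section 2]: if a real function satisfies $|\phi^{(j)}|\ge\lambda$ on an interval, where $j\ge1$, then $|\phi|\le\eta$ only on a subset of measure at most $C_j(\eta/\lambda)^{1/j}$. For a large constant $C'$ and $J(y)>C'\eta$, it gives
$$\big|\{y'\in[y-\sigma,y+\sigma]:|g_l(y')|\le\eta\}\big|\le C\big(\eta/J(y)\big)^{1/D}<\sigma .\tag{4.4}$$
If the order of the derivative is zero, then this set is empty.

3. We sort the intervals of $\mathcal E_l(\eta)$ by the value of $J$ at their centers. Those with $J\le C'\eta$ lie in $\mathcal E_{l-1}(C\eta)$ by (4.3).

Now consider the centers with $\lambda/2<J\le\lambda$, where $\lambda=2^iC'\eta$ and $i\ge1$. If there is such a center, then $R_{l+1}<\sigma/2$ by (4.4). Choose a maximal $\sigma/2$-separated set of these centers. By (4.3) and induction, it has asymptotically at most $C\lambda^{1/(D+1)}$ points per unit length. Its $\sigma$-neighborhood contains all intervals under consideration. By (4.4), their union has upper density at most $C\lambda^{1/(D+1)}(\eta/\lambda)^{1/D}$. The sum over $i$ is a geometric series bounded by $C\eta^{1/(D+1)}$. ∎

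Next we show that regularity can fail at only $\mathcal O(K/\sqrt D)$ generic points. It will be essential that this number is much smaller than $K$.

**Lemma 4.2** *Let $1\le D\le K$, $B:=\lfloor K/\sqrt D\rfloor+1$ and $\vartheta>0$. There are $c>0$ and $Q_1$, depending only on $K$, $D$ and $\vartheta$, with the following property.*

*Let $a_x$ ($x\in S$, $|S|\le K$) be distinct real numbers. Let $\Gamma$ be a finite subgroup of $\{z\in\mathbb C^S:|z_x|=1\}$, on which each character $z_x/z_{x'}$ ($x\ne x'$) has order at least $Q_1$. Choose $z^{(1)},\dots,z^{(2B)}\in\Gamma$ independently and uniformly. Then with probability at least $1-\vartheta$, for every nonzero $\beta\in\mathbb C^S$ at least one of the sums $\sum_x\beta_xz_x^{(j)}\mathrm e^{\mathrm ia_xy}$ is $(D,c)$-regular at $0$.*

*Proof.* By a union bound over the subsets of $S$, it suffices to consider $\beta\in(\mathbb C^*)^S$. If $|S|\le D$, then $p$ can isolate a single term. So let $|S|>D$.

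1. Assume that the assertion fails for a sequence of data $(a^i,\Gamma_i)$ with the same $S$, with $c_i\to0$, and with orders tending to infinity. Let $\mathcal B_i$ be the set of failing tuples. Let $\mathcal O_i$ be the closure, in the Grassmannian, of the set of $D$-dimensional spaces
$$\{(p(a^i_x)\beta_x)_{x\in S}:\deg p<D\}\qquad(\beta\in(\mathbb C^*)^S).$$
After passing to a subsequence, $\mathcal B_i\to\mathcal B$ and $\mathcal O_i\to\mathcal O_\infty$ in the Hausdorff metric, and the annihilators of $\Gamma_i$ in $\mathbb Z^S$ converge pointwise to a subgroup $\Lambda$. Comparing Fourier coefficients, we see that the Haar measures converge weakly to that of the group $\Gamma$ with annihilator $\Lambda$.

Hence the compact set $\mathcal B$ has positive Haar measure in $\Gamma^{2B}$. For every tuple in $\mathcal B$ there is a space $\mathcal W\in\mathcal O_\infty$ with
$$v\cdot z^{(j)}=0\qquad(v\in\mathcal W,\ j=1,\dots,2B).\tag{4.5}$$
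The group $\Lambda$ contains no nonzero multiple of a difference of two standard basis vectors. So some integer vector $\omega\perp\Lambda$ has distinct components, and $\Gamma$ contains $\zeta^\omega:=(\zeta^{\omega_x})_{x\in S}$ for all $|\zeta|=1$.

2. The set $\mathcal O_\infty$ lies in finitely many orbits of $(\mathbb C^*)^S$. To see this, suppose that $\mathcal W,\mathcal W'\in\mathcal O_\infty$ have the same set of nonvanishing Plücker coordinates $\Delta_I$. We can write $\mathcal W=\lim\mathcal W_i$ and $\mathcal W'=\lim\beta^i\mathcal W_i$. Then for suitable scalars $\lambda_i$,
$$\lambda_i\prod_{x\in I}\beta_x^i\to\Delta_I(\mathcal W')/\Delta_I(\mathcal W)\ne0$$
for each nonvanishing coordinate. The image of a homomorphism of algebraic tori is closed. So these limits are attained by a single pair $(\lambda,\beta)$, and $\mathcal W'=\beta\mathcal W$.

It therefore suffices to fix a $D$-dimensional space $\mathcal W_0$ and to show that almost surely no $\mathcal W=\beta\mathcal W_0$ satisfies (4.5). For such $\mathcal W$, (4.5) says that $\beta\in\mathcal U^\perp\cap\mathcal U'^\perp$, where
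$$\mathcal U:=\sum_{j\le B}z^{(j)}\mathcal W_0,\qquad\mathcal U':=\sum_{j>B}z^{(j)}\mathcal W_0 .$$

3. Order $S$ by increasing $\omega_x$, and let $I$ be the set of the $D$ leading indices of an echelon basis of $\mathcal W_0$. For each $z\in\Gamma$, the space $\zeta^\omega z\mathcal W_0$ has a basis which is polynomial in $\zeta$ and which becomes a basis of the coordinate space $\mathbb C^I$ at $\zeta=0$. Hence for any fixed subspace $\mathcal X$ and all but finitely many $\zeta$,
$$\dim(\mathcal X+\zeta^\omega z\mathcal W_0)\ge\dim(\mathcal X+\mathbb C^I).$$
We apply this to the partial sums $\mathcal X$ of $\mathcal U$. By Fubini's theorem, almost surely each of the $B$ summands increases the dimension by at least $\dim((\mathcal X+\mathbb C^I)/\mathcal X)\ge\dim((\mathcal U+\mathbb C^I)/\mathcal U)$.

The last number is the dimension of the projection $\mathcal R$ of $\mathcal U^\perp$ onto $\mathbb C^I$. Thus $\dim\mathcal R\le K/B<\sqrt D$. The same holds for the projection $\mathcal R'$ of $\mathcal U'^\perp$.

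4. Multiplying $z^{(B+1)},\dots,z^{(2B)}$ by $\zeta^\omega$ preserves the distribution and replaces $\mathcal R'$ by $\zeta^{-\omega}\mathcal R'$. So it remains to show that for all but finitely many $\zeta$, the linear system
$$\rho\in\mathcal R,\qquad\zeta^\omega\rho\in\mathcal R'$$
has no solution in $(\mathbb C^*)^I$.

Otherwise, the system would have a solution $\rho(\zeta)$ over the field $\mathbb C(\zeta)$ without zero components. The rational functions $\rho_x$ ($x\in I$) span a complex space of dimension at most $\dim\mathcal R$, and so they have at most $\dim\mathcal R$ different degrees. Likewise, the functions $\zeta^{\omega_x}\rho_x$ have at most $\dim\mathcal R'$ different degrees. Then the $D$ distinct numbers $\omega_x$ ($x\in I$) take at most $\dim\mathcal R\cdot\dim\mathcal R'<D$ values, which is impossible. Thus $\mathcal B$ has measure zero, contrary to part 1. ∎

From now on we use the parameters
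$$P:=\lfloor M^{1/40}\rfloor,\quad D:=\lfloor M/P^6\rfloor,\quad B:=\lfloor K/\sqrt D\rfloor+1,\quad G:=\lceil4BK/D\rceil .$$
We have $G/D=\mathcal O(P^{15}/\sqrt M)=\mathcal O(P^{-5})$. So there is an absolute constant $M_0$ such that
$$P\ge25,\qquad G/D\le P^{-4}\qquad(M\ge M_0).\tag{4.6}$$

**Algorithm 4.3** *(Random block on a shifted dyadic grid)*

Input: $L\in\mathbb N$.

1. *Choose a level $\nu\in\{1,\dots,4K^2\}$ and a base point $\theta\in\mathbb T$ independently and uniformly.*
2. *Choose shifts $\tau_1,\dots,\tau_G\in2^{-\nu L}\mathbb Z/\mathbb Z$ independently and uniformly.*

Output: *the block of points $\theta+\tau_1,\dots,\theta+\tau_G$.*

**Lemma 4.4** *Let $M\ge M_0$, let $\varepsilon$ be sufficiently small, let $Q\in\mathbb N$, and let $L$ be sufficiently large in terms of $M$ and $\varepsilon$. With high probability, $m':=m(M/(PG))$ independent blocks have the following property.*

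*Let $f$ be a sum (3.1), and let $E\subset E_0$ satisfy $\dim\mathcal V_E\le P^3$. Assume that the partial sum $f_E$ over $E$ satisfies $|f_E|\le K\varepsilon^{1/P}$ at all points of all blocks. Then for each $j_0\in E$ with $|b_{j_0}|\ge\frac12$, more than $P^4$ indices $j\in E$ satisfy $k_j\equiv k_{j_0}\pmod{2^L}$.*

*Proof.* We round the coefficients to a grid of mesh $\varepsilon$. Then $|f_E|\le\eta:=2K\varepsilon^{1/P}$ on the blocks and $|b_{j_0}|\ge\frac14$. As $N\to\infty$, only $\mathcal O(N^{P^3})$ pairs $(f_E,j_0)$ remain. Fix one for which the residue class of $k_{j_0}$ contains at most $P^4$ frequencies.

1. Call a level $\nu$ *good*, if no difference of two frequencies has its 2-adic valuation in $[(\nu-1)L,\nu L)$. At most $K^2/2$ levels are not good. For a good level, let $S$ be the set of residues of the frequencies modulo $2^{\nu L}$. Then
$$f_E(\theta+\tau)=\sum_{x\in S}F_x(\theta)\,\mathrm e(x\tau)\qquad(\tau\in2^{-\nu L}\mathbb Z),$$
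where $F_x$ is the part of $f_E$ with frequencies in the class $x$. Each character $\mathrm e((x-x')\tau)$ with $x\ne x'$ has order greater than $2^L$.

By the box principle, a proportion at least $\lceil1/\varepsilon\rceil^{-K}$ of all $\tau$ satisfies $\operatorname{dist}(x\tau,\mathbb Z)\le\varepsilon$ for all $x\in S$. The proportion of $\tau$ for which two of the numbers $x\tau$ agree modulo 1 is less than $K^22^{-L}$. For large $L$ we can thus fix $\tau^*$, depending only on $S$ and $\nu$, such that $x\tau^*\equiv u_x\pmod1$ with distinct $u_x\in[-\varepsilon,\varepsilon]$.

2. Take $c$ and $Q_1$ from Lemma 4.2 with $\vartheta:=2^{-G}/8$, and let $2^L\ge Q_1$. Call a block *generic*, if its level is good and any $2B$ of its vectors $(\mathrm e(x\tau_j))_{x\in S}$ satisfy the conclusion of Lemma 4.2 for the nodes $2\pi u_x$. This has probability at least $3/4$.

Whether a block is generic depends on $f_E$ only through the frequencies modulo $2^{4K^2L}$. The number of such patterns is independent of $N$. By the law of large numbers, with high probability at least half of the blocks are generic for every pattern.

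3. Let $p_*$ be the probability that a block is generic and that $|f_E|\le\eta$ at all its points. Condition on a good level, and let $x_0$ be the class of $k_{j_0}$.

Nazarov's inequality [8] states that a trigonometric polynomial $F$ with $n$ terms has coefficients of modulus at most $(C/|\mathcal E|)^{n-1}\sup_{\mathcal E}|F|$, for every $\mathcal E\subset\mathbb T$ of positive measure and an absolute constant $C$. Since $F_{x_0}$ has at most $P^4$ terms,
$$\operatorname{Prob}\big(|F_{x_0}(\theta)|\le\varepsilon^{1/(2P)}\big)\le C\varepsilon^{1/(2P^5)}.\tag{4.7}$$

Fix any $\theta$ outside this event, and put
$$g^\tau(y):=\sum_{x\in S}\frac{F_x(\theta)}{F_{x_0}(\theta)}\,\mathrm e(x\tau)\,\mathrm e^{\mathrm ia_xy},\qquad a_x:=2\pi(u_x-u_{x_0}).$$
Call $\tau$ *regular*, if all derived sums of $g^\tau$ are $(2D,c)$-regular at $0$. If $|f_E(\theta+\tau)|\le\eta$, then $|g^\tau|\le C\varepsilon^{1/(2P)}$ on $[-1,1]$, because $|a_x|\le4\pi\varepsilon$.

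Replacing $\tau$ by $\tau+\tau^*$ translates $g^\tau$ by 1, up to a unimodular factor. We apply Lemma 4.1 on each coset of the group generated by $\tau^*$ and obtain
$$\operatorname{Prob}\big(\tau\text{ is regular and }|f_E(\theta+\tau)|\le\eta\big)\le C\varepsilon^{1/(2P(2D+1))}.\tag{4.8}$$

4. In a generic block, each fixed derived sum $g_l^{\tau}$ fails to be $(D,c)$-regular at 0 for fewer than $2B$ of the shifts. Here we use that a translation of the nodes does not affect regularity. The sum $g^\tau_0$ is always regular.

For $l\le l'<l+D$, the coefficients of $g_l^\tau$ arise from those of $g^\tau_{l'}$ by multiplication with a polynomial in $a_x$ of degree less than $D$. Hence $(D,c)$-regularity of $g_l^\tau$ implies $(2D,c)$-regularity of $g^\tau_{l'}$. It is therefore enough to test $l=D,2D,\dots$. At most $2BK/D\le G/2$ shifts are not regular.

The shifts are independent given $\nu$ and $\theta$. By (4.7), (4.8) and (4.6),
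$$p_*\le C\varepsilon^{1/(2P^5)}+2^G\big(C\varepsilon^{1/(6PD)}\big)^{G/2}\le C\varepsilon^{G/(12PD)},$$
where $C$ is independent of $\varepsilon$ and $L$.

5. The probability that at least $m'/2$ blocks are generic and satisfy $|f_E|\le\eta$ is at most
$$2^{m'}p_*^{m'/2}\le C^{m'}N^{-M/(24P^2D)}\le N^{1-P^4/24}$$
for small $\varepsilon$ and large $N$. Since $P\ge25$, we have $P^4/24-1>P^3$. A union bound over the pairs $(f_E,j_0)$, together with part 2, completes the proof. ∎

## 5 Interpolation in the Chebyshev-3 and Chebyshev-4 bases

We now combine random points with a small proportion of blocks.

**Theorem 5.1** *Let $\kappa\in\{3,4\}$ and $M\ge M_0$. Let $\varepsilon$ be sufficiently small, and let $L$ be sufficiently large in terms of $M$, $A$ and $\varepsilon$. Then $m(2M+12M/P)$ random points together with $m(M/(PG))$ blocks (reflected by $t\mapsto\pi-t$ if $\kappa=4$) are $\varepsilon$-identifying with high probability. Consequently*
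$$2M-1\le\gamma_\kappa^-\le\gamma_\kappa^+\le2M+\frac{13M}{\lfloor M^{1/40}\rfloor}.$$

*Proof.* 1. We apply Lemma 3.1 with $\alpha:=1/P$, $c_0:=2M+8M/P$ and $\gamma:=2M+12M/P$. This fixes $Q$. Let $L$ be as in Lemma 4.4, with $2^L>(2KQ)^K$, and assume that the conclusions of both lemmas hold.

Let $f$ be the difference of two admissible polynomials with different sets of degrees, and suppose that $|f|\le2\varepsilon$ at all sampling points. We shall construct a reduction of cost at most $c_0$ to a pivot with $|b_{j_0}|\ge\varepsilon^{1/P}/2$. This contradicts Lemma 3.1.

Write
$$f(\theta)=\sum_{j\in J}c_j\cos(2\pi k_j\theta),\qquad k_j=2n_j+1,$$
where the terms $j\in J$ correspond to the union of the two sets of degrees. A term has *weight* 2, if its degree occurs in both polynomials, and weight 1 otherwise. The total weight is at most $2M$. The set $J_1$ of terms of weight 1 is nonempty, and $|c_j|\ge1$ on $J_1$. Put
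$$J_2:=\{j\in J:|c_j|\ge\varepsilon^{1/P}\}\supset J_1 .$$

Each term consists of two exponentials, on which every vector of $\mathcal V$ has opposite values. So we may regard $\mathcal V$ as a subspace of $\mathbb R^J$. For $I\subset J$, put $\operatorname{rk}I:=\dim\mathcal V_I$. This is also the cost of a step on the exponentials of $I$. If $I$ is the set of remaining terms and $w\in\mathcal V_I$ with $\|w\|\le3K$, we have two operations:

- The *odd operation* is the single step $w$. It costs $\operatorname{rk}I$ and deletes the terms with $w_j=0$.
- The *even operation* consists of the steps $\mathbf 1-w$ and $\mathbf 1+w$. It costs $2\operatorname{rk}I$ and deletes the terms with $|w_j|=1$.

2. We describe how to select a pivot term. Let $Z,Y\subset J$ be disjoint sets with $\operatorname{rk}(Z\cup Y)>\operatorname{rk}Z$. For the current set $I\supset Z\cup Y$, put
$$\mathcal W:=\{w\in\mathcal V_I:w|_Z=0\},\qquad s:=\dim\mathcal W=\operatorname{rk}I-\operatorname{rk}Z\ge1 .$$
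Suppose that all $w\in\mathcal W$ with $\|w\|\le1$ satisfy $|w_j|<\frac12$ on $Y$. A vertex of this polytope has at least $s$ components of modulus 1. We apply the even operation with this vertex. It deletes at least $s$ terms, none of them in $Z\cup Y$.

After finitely many repetitions, we obtain a term $j_0\in Y$ and a vector $w^0\in\mathcal W$ with $w^0_{j_0}=1$ and $\|w^0\|\le2$. The restrictions of $w^0$ allow us to use Lemma 3.2 with this $j_0$ at all later stages.

3. Assume first that $\operatorname{rk}J_2>P^3$. Start with $Z=\emptyset$. As long as $J\setminus Z$ contains a set of at least $2M/P$ terms with rank at most $P$, add this set to $Z$. There are at most $P$ rounds, so that $\operatorname{rk}Z\le P^2$.

Apply part 2 with $Y:=J_2\setminus Z$. All terms of $J_2$ remain during this process, whence $s\ge(1-1/P)\operatorname{rk}I$. The deleted terms have weight 2.

Next apply the odd operation given by Lemma 3.2 for $\mathcal W$. It deletes $Z$ and $s-1$ further terms, hence at least $\operatorname{rk}I-1$ terms. Continue with the odd operations given by Lemma 3.2 for $\mathcal V_I$, as long as $\operatorname{rk}I>P$. Each of them also deletes at least $\operatorname{rk}I-1$ terms.

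Every operation so far costs at most $(1-1/P)^{-1}$ times the weight that it deletes. The remaining set is disjoint from $Z$ and has rank at most $P$. So it has fewer than $2M/P$ terms, and we finish by the standard reduction. The pivot term lies in $J_2$, and the total cost is at most
$$\frac{2M}{1-1/P}+\frac{4M}P\le c_0 .$$

4. Assume now that $\operatorname{rk}J_2\le P^3$. The partial sum over $J_2$ has modulus at most $2\varepsilon+2M\varepsilon^{1/P}\le K\varepsilon^{1/P}$ on the blocks. By Lemma 4.4, the frequencies $\pm k_j$ ($j\in J_1$) lie in at most $K/P^4$ residue classes modulo $2^L$.

By the box principle, there is a nonzero $\tau\in2^{-L}\mathbb Z/\mathbb Z$ such that
$$k_j\tau\equiv u_j\pmod1,\qquad|u_j|\le\frac1{2KQ}\qquad(j\in J).$$
For each relation $a$ in the definition of $\mathcal V$, the number $a\cdot u$ is an integer of modulus at most $\frac12$. Hence $u\in\mathcal V$. The numbers $|u_j|$ ($j\in J_1$) take at most $K/P^4$ values. *Since all $k_j$ are odd, no $u_j$ vanishes.*

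5. Apply part 2 with $Z:=\emptyset$ and $Y:=J_1$. Each operation there costs at most the weight that it deletes. Then repeat the following procedure. Take $H$ and $w$ from Lemma 3.2 for $\mathcal V_I$.

(a) If $H\not\subset J_1$, apply the odd operation with $w$. It deletes the $\operatorname{rk}I-1$ terms of $H$, one of which has weight 2. So its cost is at most the deleted weight.

If $H\subset J_1$, then (3.2) shows that $\operatorname{rk}I\le\operatorname{rk}J_1\le P^3$. Restrict $u$ to $I$ and rescale it so that $\max_{j\in I\cap J_1}|u_j|=1$ and $u_{j_0}>0$. By (3.2), we have $\|u\|\le3K$. There are two possibilities.

(b) If $u_{j_0}\le\frac12$, apply the even operation with $u$. It costs at most $2P^3$ and removes one of the values of $|u_j|$ on $I\cap J_1$.

(c) If $u_{j_0}>\frac12$, perform the step $\mu\mathbf 1+u$ for each value $\mu$ of $|u_j|$ on $I\cap J_1$. Each of these steps costs at most $P^3$ and multiplies $\mathrm e(k_{j_0}\theta)$ by more than $\frac12$. Together they annihilate one exponential of every remaining term of weight 1. The number of remaining exponentials is now at most the weight of $I$. We finish by the standard reduction.

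The procedure ends with (c), since (a) and (b) delete terms but keep $j_0$. The operations with $u$ cost at most $2P^3\cdot K/P^4=8M/P$ in total. All other costs are covered by the total weight $2M$. So the cost is again at most $c_0$.

6. In both cases, each odd or even operation deletes a term, so these operations use at most $K$ steps. The steps $\mu\mathbf 1+u$ and the standard reduction use at most $K$ steps each. Thus we have constructed a reduction in the sense of Section 3, which gives the desired contradiction.

The total number of points is at most $(2M+13M/P)\log N/\log(1/\varepsilon)+G+1$. The lower bound is Theorem 2.1. ∎

Together with Theorem 3.3 (ii) for $M<M_0$, this proves $\gamma_3^+=\gamma_4^+\le2M+\mathcal O(M^{39/40})$ for all $M$, with an absolute implied constant.

## 6 Examples

**Example 6.1** The experiments in [9] use $M=5$. In this case the threshold for random points is 19 in all four bases. The constants $\gamma_\kappa^\pm$ equal 19 for the second kind, lie in $[18,19]$ for the first kind, and lie in $[9,18]$ for the third and fourth kind. The last upper bound comes from Theorem 3.3 (ii). Theorem 5.1 applies only for very large $M$, and we have not optimized its exponent $1/40$. □

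**Example 6.2** The functions (2.1) show where the factor 2 comes from. Let $q$ be divisible by $2^{4K^2L}$. This restriction only changes the number of available $q$ by a factor independent of $N$.

For $\kappa=1,2$, all frequencies of (2.1) then lie in the residue class 0. The function is constant on each block, and all of its $4M-1$ or $4M$ exponentials cooperate to form one zero of high order.

For $\kappa=3$, an odd frequency and its negative never lie in the same class. The function (2.1) splits into two classes of $2M$ exponentials, and its zeros at $qt\in\pi\mathbb Z$ are in general only of order $2M-1$. By Theorem 5.1, this is asymptotically the only obstruction that a good sampling set cannot avoid. □

## References

[1] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12:981–1015, 1999.

[2] J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge University Press, Cambridge, 1957.

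[3] F. Dai and V. Temlyakov. Random points are good for universal discretization. arXiv:2301.12536, 2023.

[4] L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385, 2015.

[5] M. Giesbrecht, G. Labahn, and W.-s. Lee. Symbolic-numeric sparse polynomial interpolation in Chebyshev basis and trigonometric interpolation. In *Proc. Computer Algebra in Scientific Computing (CASC)*, 2004.

[6] M. M. Kapranov. Chow quotients of Grassmannians I. *Adv. Soviet Math.*, 16(2):29–110, 1993.

[7] Y. N. Lakshman and B. D. Saunders. Sparse polynomial interpolation in nonstandard bases. *SIAM J. Comput.*, 24:387–397, 1995.

[8] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5:663–717, 1994.

[9] D. Potts and M. Tasche. Sparse polynomial interpolation in Chebyshev bases. *Linear Algebra Appl.*, 441:61–87, 2014.

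[10] H. Rauhut and R. Ward. Sparse Legendre expansions via $\ell_1$-minimization. *J. Approx. Theory*, 164:517–533, 2012.
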